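# Diagonal Posteriors Identify the Factors of Curved Data Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that maximising the ELBO of a β-VAE recovers the true factors of nonlinear data, without supervision and over all measurable encoders and decoders. The generator must have orthogonal Jacobian columns and satisfy a curvature condition, which we show is generic for $d\ge5$ factors. As the effective noise $\sigma$ tends to zero, every standard VAE within $O(\sigma^2)$ of the optimum recovers independent factors up to permutation and sign, and switches off its spare latents. If the prior is learned and there are $d$ latents, the factors may be *statistically dependent*, and each is recovered up to a monotone map. Both results hold from $n$ samples when $\sigma\ge n^{-1/(3d)}$. The proof shows that an ELBO gap of order $\sigma^2$ forces the encoder towards Sobolev orthogonal coordinates on the data manifold, and that curvature leaves only one such system.

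## 1 Introduction

Variational autoencoders (**VAEs**; Kingma & Welling, 2014; Higgins et al., 2017) often assign distinct generative factors to distinct latent coordinates, although the data distribution alone does not determine those factors (Locatello et al., 2019). The usual explanation has two steps. Diagonal posteriors favour decoders with orthogonal Jacobian columns (Rolínek et al., 2019; Reizinger et al., 2022), and orthogonality should single out the true factors (Gresele et al., 2021).

Neither step yet gives a guarantee for the maximiser of the ELBO. The first is derived for a fixed smooth decoder, whereas an optimal decoder changes with the noise level and may tear or oscillate. The second needs further hypotheses. Allen (2024) obtains identifiability by adding to orthogonality (C1) the condition that each singular value depends only on its own coordinate (C2). He assumes both conditions of the learned decoder, and together they force the data manifold to be intrinsically flat.

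We prove a guarantee for the objective itself, on curved manifolds, and assume no regularity of what is learned. Our results are:

- **compactness**: in any dimension, VAEs with ELBO gap $O(\sigma^2)$ converge along subsequences to weak orthogonal coordinates on the data manifold (Thm. 4.2);
- **rigidity**: for $d\ge5$, a generic generator satisfying C1 has only one such coordinate system (Lemma 5.1, Thm. 5.2);
- **identifiability**: near-optimal VAEs recover the true factors, including dependent ones if the prior is learned, and do so from finite samples (Thm. 6.1, Cor. 6.2);
- **a limit on the tolerance**: entangled VAEs come within $O(\sigma\log^{3/2}(1/\sigma))$ of the optimum (Prop. 6.3).

Thus, for generic generators in this class, neither C2 nor independence is needed. The diagonal posterior and the geometry of the manifold suffice.

## 2 Background

**Notation:** $\gamma_k$ is the standard Gaussian density on $\mathbb R^k$ and $W_2$ is the quadratic Wasserstein distance. $H^1_{\rm loc}$ consists of functions that are locally square integrable together with their weak gradients. Constants $C$ may change between lines and never depend on $\sigma$ or on the particular VAE.

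**Data:** Factors $u\in\mathbb R^d$ with density $p$ generate $x=g(u)\in\mathbb R^m$. Throughout we assume:

- **A1.** $g$ is smooth, its derivatives of orders one to three are bounded, and $|g(u)-g(u')|\ge|u-u'|/C$.
- **A2.** $p$ is smooth and positive, has all moments finite, and $\nabla^2\log p$ is bounded.

The manifold $\mathcal M=g(\mathbb R^d)$ has metric $G=(Dg)^\top Dg$. The data law $\mu=g_\#p$ has density $\rho=p/\sqrt{\det G}$ with respect to volume on $\mathcal M$. Where stated, we also assume:

- **C1.** $G(u)$ is diagonal for every $u$.

**Variational autoencoder:** A VAE with $d'$ latents consists of a prior density $p_0$, a Borel decoder $f:\mathbb R^{d'}\to\mathbb R^m$, and a Borel encoder $q_x=\mathcal N(e(x),\operatorname{diag}v(x))$. Its loss on a training distribution $\nu$ is
$$
\mathcal L_\sigma(\nu)=\int\Big[\frac{\mathbb E_{q_x}|x-f(z)|^2}{2\sigma^2}+\mathrm{KL}(q_x\|p_0)\Big]\nu(dx).
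$$
Minimising it is the same as maximising the β-ELBO, where $\sigma^2$ is $\beta$ times the decoder variance. We treat two settings.

- **(S) Standard VAE.** The prior is $p_0=\gamma_{d'}$, for any fixed $d'\ge d$. The factors are independent and parameterised so that $p=\gamma_d$. Reparameterising each factor preserves C1; A1 refers to this parameterisation.
- **(L) Learned prior.** Here $d'=d$, and $p_0$ is optimised over all densities. The factor density $p$ need not factorise.

**ELBO gap:** We measure the population loss against the Shannon lower bound of rate–distortion theory:
$$
\Delta=\mathcal L_\sigma(\mu)-\mathcal L^*_\sigma,\qquad \mathcal L^*_\sigma=-\mathbb E\log\rho-\tfrac d2\log(2\pi\sigma^2).
$$

## 3 Orthogonal Coordinates

Limits of VAEs need not be smooth, so we need a weak notion of orthogonal coordinates.

**Definition 1 (Weak orthogonal coordinates).** A measurable $w:\mathbb R^d\to\mathbb R^d$ is a system of *weak orthogonal coordinates* if there are $G$-orthonormal 1-forms $\theta^1,\dots,\theta^d\in H^1_{\rm loc}$ and positive measurable functions $\kappa_i$ such that:

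1. $\theta^i\wedge d\theta^i=0$ a.e.;
2. on almost every line parallel to the $j$-th axis, $w_i$ agrees a.e. with a locally absolutely continuous function whose derivative is $\kappa_i\theta^i(\partial_j)$.

Smooth coordinates with orthogonal gradients are examples, with $\theta^i=dw_i/|dw_i|$.

Curvature restricts the directions that such coordinates can take. Let $R$ be the Riemann tensor of $G$, written in an orthonormal frame $E$. For a 4-tensor $T$, let $T^\sharp$ list the components $T_{ijkl}$ with four distinct indices. A skew matrix $X$ acts by
$$
(X\cdot R)_{ijkl}=\sum_a\big(X_{ia}R_{ajkl}+X_{ja}R_{iakl}+X_{ka}R_{ijal}+X_{la}R_{ijka}\big).
$$

**Definition 2 (Rigidity).** A frame $E$ at $u$ is *admissible* if $R^\sharp=0$ and, for each index $c$, some skew $X$ supported on row and column $c$ satisfies
$$
(\nabla_{E_c}R)^\sharp+(X\cdot R)^\sharp=0 .
$$
A generator satisfying C1 is *rigid at $u$* if the only admissible frames there are signed permutations of the normalised coordinate frame. It is *rigid* if this holds for a.e. $u$.

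Rigidity at a point is an algebraic condition on $G$ and its first three derivatives. It does not involve $p$.

## 4 VAE + Diagonal Posteriors ⇒ Orthogonal Coordinates

We first locate the optimal loss.

**Lemma 4.1 (Optimal gap).** *For small $\sigma$, every VAE has $\Delta\ge-C\sigma^2$, even with full covariances. In both settings, full covariances attain $\Delta\le C\sigma^2$. Under C1, so do diagonal covariances.*

*Proof.* See Appendix A.

The main analytic result is that a gap of this size supplies all the regularity we need. It does not assume C1.

**Theorem 4.2 (Compactness).** *In setting (S) or (L), let $\sigma\to0$ along a sequence of VAEs with $\Delta=O(\sigma^2)$. After passing to a subsequence and relabelling the latents, there are weak orthogonal coordinates $w$, shifts $a_\sigma$, and positive diagonal matrices $\Lambda_\sigma$ such that*
$$
\Lambda_\sigma\big(e_{1:d}(g(u))-a_\sigma\big)\to w(u)\quad\text{in probability.}
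$$
*In setting (S) one can take $a_\sigma=0$ and $\Lambda_\sigma=I$, and $w(u)$ is standard Gaussian. Moreover $v_i\to0$ for $i\le d$, and $(e_i,v_i)\to(0,1)$ for $i>d$, in probability.*

*Proof.* See Appendices B and C.

The proof cuts the manifold into cells of width $\sigma$. On a cell with local gap $\eta^2$, the encoder is within $O(\eta)$ of an affine map with orthogonal rows. Neighbouring frames then differ by $O(\eta)$, so their difference quotients have squared $L^2$ norm of order $\sigma^{-2}\mathbb E\eta^2$. This is bounded when the gap is $O(\sigma^2)$.

## 5 Curvature ⇒ Unique Coordinates

**Lemma 5.1 (Weak coordinates see curvature).** *The frame of any system $w$ of weak orthogonal coordinates is admissible a.e. If $g$ satisfies C1 and is rigid, then after a permutation and sign changes $w_i(u)=h_i(u_i)$ a.e., with each $h_i$ strictly increasing.*

**Theorem 5.2 (Rigidity is generic).** *Let $d\ge5$.*

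1. *There is a nonzero polynomial $\Phi_d$ in the $G_{ii}$ and their derivatives up to order three such that a generator satisfying C1 is rigid wherever $\Phi_d\ne0$.*
2. *For every $g$ satisfying A1 and C1 there is a smooth periodic map $\Psi$ such that $(g,\varepsilon\Psi)$ satisfies A1 and C1 and is rigid, for almost every $\varepsilon>0$.*

*Proofs.* See Appendix D.

For analytic $g$, it therefore suffices that $\Phi_d\neq0$ at a single point.

The same results show what diagonal posteriors cost when the manifold has no orthogonal coordinates.

**Corollary 5.3 (Diagonal vs full posteriors).** *Suppose that at some point no orthonormal frame has $R^\sharp=0$. This holds for generic curvature tensors when $d\ge6$. Then, in either setting, $\sigma^{-2}\inf\Delta\to\infty$ for diagonal posteriors, while it stays bounded for full posteriors.*

*Proof.* The hypothesis persists near the point, by compactness of $O(d)$. Now apply Lemma 4.1, Thm. 4.2 and Lemma 5.1. For genericity, $R^\sharp=0$ imposes $2\binom d4$ linear conditions, which exceeds $\dim O(d)=\binom d2$ when $d\ge6$. ∎

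## 6 Identifiability

We allow the training distribution to be discrete or to lie slightly off the manifold. Fix a Borel map $\hat u$ with $|x-g(\hat u(x))|\le2\operatorname{dist}(x,\mathcal M)$. On $\mathcal M$ it returns the true factors.

**Theorem 6.1 (VAE identifiability).** *Let $g$ satisfy C1 and be rigid. Let $\sigma\to0$, and let $W_2(\nu_\sigma,\mu)=O(\sigma^3)$. For each $\sigma$, take any VAE whose loss $\mathcal L_\sigma(\nu_\sigma)$ is within $O(\sigma^2)$ of the infimum over its setting. Draw $x,x'$ independently from $\nu_\sigma$. After permuting the latents and changing their signs, depending on $\sigma$, the following hold.*

- *In setting (S), in probability,*
$$
e_{1:d}(x)-\hat u(x)\to0,\qquad v_i(x)\to0\ \ (i\le d),\qquad (e_i(x),v_i(x))\to(0,1)\ \ (i>d).
$$
*The decoder is identified too: $f(z)-g(z_{1:d})\to0$ in probability under the prior.*
- *In setting (L), each latent has asymptotically perfect rank correlation with its factor:*
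$$
\mathbb P\Big[\big(e_i(x)-e_i(x')\big)\big(\hat u_i(x)-\hat u_i(x')\big)>0\Big]\to1\qquad(i\le d).
$$

**Corollary 6.2 (Finite samples).** *Let $d\ge5$, and let $g$ satisfy C1 and be rigid. Train on $n$ i.i.d. samples from $\mu$, with $\sigma_n\to0$ and $\sigma_n\ge n^{-1/(3d)}$, to within $O(\sigma_n^2)$ of the optimal empirical loss. Then the conclusions of Thm. 6.1 hold in probability over the sample, with $x,x'$ drawn from the training set.*

*Proofs.* See Appendix E.

So a β-VAE is a consistent estimator of the factors even when its networks can memorise the data. It is enough that $\beta$ decreases no faster than $n^{-2/(3d)}$. Diagonality is essential: with full covariances, the loss in setting (S) is invariant under all rotations of the latent space.

The loss must be optimised accurately.

**Proposition 6.3 (Nearly optimal entangled VAEs).** *In setting (S), under C1 and with $d\ge2$, there are VAEs with $\Delta=O(\sigma\log^{3/2}(1/\sigma))$ and $e_2(g(u))=\operatorname{sgn}(u_1)u_2$. This latent is independent of every single factor.*

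*Proof.* See Appendix E.

**Remark 6.4 (Scope).** Our results concern near-global optima, and say nothing about whether gradient descent reaches them. They give no convergence rate, and we do not claim that the exponent in Cor. 6.2 is optimal. Flat manifolds are not rigid, so Thm. 6.1 complements the C1–C2 theory and does not contain it. For $d\le3$ every frame is admissible, and we leave $d=4$ open.

## 7 Related Work

Rolínek et al. (2019) and Kumar & Poole (2020) link diagonal posteriors to Jacobian orthogonality through local approximations. Reizinger et al. (2022) take the small-noise limit for a fixed smooth decoder and obtain the contrast of independent mechanism analysis. Allen (2024) disputes steps in that proof, and instead uses an exact stationarity identity to argue that C1 and C2 are encouraged in expectation. Thm. 4.2 makes this shared intuition a statement about arbitrary near-optimisers.

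Sorrenson et al. (2025) use a Laplace approximation to argue that diagonal posteriors require orthogonal coordinates, which may not exist. Cor. 5.3 gives a lower bound of this kind over all decoders. Dai & Wipf (2019) study the switching off of spare latents. Shekhovtsov et al. (2022) show that an exactly tight ELBO forces exponential-family structure on the decoder. Our Lemma B.1 is a local, quantitative form of that idea.

Identifiability is known for local isometries (Horan et al., 2021), near-isometries (Nelson et al., 2026) and conformal maps (Buchholz et al., 2022). The last authors conjecture it for typical orthogonal maps. Simon et al. (2026) argue that orthogonality can replace independence. Their theorems concern analytic models that fit the data exactly and satisfy an additional condition on relative frames; dependent factors must have a box as support. These results compare models inside a constrained class. We constrain only the true generator.

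The identity $R^\sharp=0$ for smooth orthogonal coordinates is classical, and curvature obstructions to their existence are studied by DeTurck & Yang (1984), Tod (1992) and Gauduchon & Moroianu (2020). We use these obstructions for uniqueness, at the low regularity that the ELBO provides. Passing from cellwise rigidity to an $H^1$ frame follows the strategy of Friesecke et al. (2002) in elasticity.

## 8 Conclusion

For generic orthogonal generators with at least five factors, the β-ELBO identifies the factors at small noise. A gap of order $\sigma^2$ makes the encoder's frame a Sobolev function, and curvature then determines that frame. Independence enters only to match a fixed Gaussian prior, and can be dropped when the prior is learned. Natural next questions are the case $d=4$, factors with sharp boundaries, and the exact tolerance between $\sigma^2$ and $\sigma$ at which identification fails.

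## Appendix A: Bounds on the Gap

Put
$$
k_\sigma(x,y)=(2\pi\sigma^2)^{-d/2}\exp(-|x-y|^2/2\sigma^2),\qquad Z_\sigma(y)=\int_{\mathcal M}k_\sigma(x,y)\,dx .
$$

**(Mass of the kernel)** For small $\sigma$ and all $y\in\mathbb R^m$, with $t=\operatorname{dist}(y,\mathcal M)$,
$$
Z_\sigma(y)\le(1+C\sigma^2)\exp(-t^2/4\sigma^2).\tag{1}
$$
For $y=g(u_0)$, substitute $u=u_0+\sigma s$ and expand. By A1, the region $|s|>\sigma^{-1/4}$ contributes an exponentially small amount. Elsewhere the integrand is a Gaussian density times $1+\sigma\cdot(\text{odd polynomial})+O(\sigma^2(1+|s|)^6)$. So $Z_\sigma(y)=1+O(\sigma^2)$ uniformly on $\mathcal M$.

For general $y$, let $x_0$ be a nearest point of $\mathcal M$. Since $y-x_0$ is normal, A1 gives
$$
|x-y|^2\ge t^2+(1-C_1t)|x-x_0|^2\qquad(x\in\mathcal M).
$$
If $C_1t\le\frac12$, this yields $Z_\sigma(y)\le(1+C\sigma^2)\exp(-t^2/2\sigma^2+Ct)$. That implies (1), because $Ct-t^2/4\sigma^2\le C^2\sigma^2$. If $C_1t>\frac12$, use $|x-y|^2\ge\frac34t^2+\frac1{16}|x-x_0|^2$ instead.

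**(Lower bound)** On $\mathcal M\times\mathbb R^{d'}$ set
$$
Q(x,z)=\rho(x)q_x(z),\qquad P(x,z)=p_0(z)k_\sigma(x,f(z)).
$$
Then $\Delta=\int Q\log(Q/P)$. Let $t(z)=\operatorname{dist}(f(z),\mathcal M)$. The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and (1) give
$$
\Delta+C\sigma^2\ \ge\ \|\sqrt Q-\sqrt P\|_2^2+\mathbb E_{p_0}\big[1-\exp(-t(z)^2/4\sigma^2)\big].\tag{2}
$$
In particular $\Delta\ge-C\sigma^2$.

**(Upper bound)** Take $f(z)=g(z_{1:d})$, $p_0=p\otimes\gamma_{d'-d}$ and
$$
q_{g(u)}=\mathcal N(u,\sigma^2G(u)^{-1})\otimes\gamma_{d'-d}.\tag{3}
$$
By Taylor expansion and the vanishing of odd Gaussian moments, the reconstruction term at $u$ is $d/2+O(\sigma^2)$. By A2, the KL term is $-\frac d2\log(2\pi\sigma^2)-\frac d2-\log\rho(u)+O(\sigma^2)$. Both errors are uniform in $u$, so $\Delta=O(\sigma^2)$. Under C1 the covariance is diagonal. This proves Lemma 4.1. ∎

We record two consequences for later use.

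**(Distortion)** Let $\mathcal D=\mathbb E_Q|x-f(z)|^2$. For a fixed VAE, $\mathcal L_\sigma-\mathcal L_{2\sigma}=3\mathcal D/8\sigma^2$. The lower bound at noise $2\sigma$ therefore gives
$$
\mathcal D\le C\sigma^2(1+\Delta).\tag{4}
$$

**(Projection onto the manifold)** Choose a Borel $\varphi$ with $|f(z)-g(\varphi(z))|\le t(z)+\sigma^2$, and put $\tilde P(x,z)=p_0(z)k_\sigma(x,g(\varphi(z)))$. We have $\int_{\mathcal M}|\nabla_y\sqrt{k_\sigma}|^2\le C\sigma^{-2}Z_{2\sigma}(y)\le C\sigma^{-2}$. Hence
$$
\int_{\mathcal M}\Big(\sqrt{k_\sigma(x,y)}-\sqrt{k_\sigma(x,y')}\Big)^2dx\le C\min(1,|y-y'|^2/\sigma^2).
$$
Together with (2), this shows that $\Delta=O(\sigma^2)$ implies
$$
\|\sqrt Q-\sqrt{\tilde P}\|_2^2=O(\sigma^2).\tag{5}
$$

## Appendix B: Local Structure of a Nearly Tight VAE

Write $I_r=[-r,r]^d$. In this appendix, constants depend only on $d$, $d'$ and $r$.

**Lemma B.1.** *Fix $r\ge1$, and suppose that $p_0=\gamma_{d'}$ or $d'=d$. For $y\in I_{r+3}$ let*
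$$
q_y=\mathcal N(e(y),\operatorname{diag}v(y)),\qquad P_y(z)=\lambda\,p_0(z)\gamma_d(y-F(z)),
$$
*where $\lambda>0$ and $e,v,F$ are measurable. Put $\delta(y)=\|\sqrt{q_y}-\sqrt{P_y}\|_2$. If $\int_{I_{r+3}}\delta^2\le\eta^2$ and $\eta$ is small enough, there are $\bar e_i\in\mathbb R$, $\tau_i>0$ and $b_i\in\mathbb R^d$, for $i\le d'$, such that:*

*(a) $b_i\cdot b_j=O(\eta)$ for $i\ne j$, and $\sum_ib_ib_i^\top=I+O(\eta)$;*

*(b)*
$$
\int_{I_r}\min\Big(1,\ \sum_i\Big|\frac{e_i(y)-\bar e_i}{\tau_i}-b_i\cdot y\Big|^2+\sum_i\Big|\log\frac{v_i(y)}{\tau_i^2}\Big|^2\Big)dy=O(\eta^2);
$$

*(c) if $p_0=\gamma_{d'}$, then $\tau_i^2+|b_i|^2=1+O(\eta)$ and $\bar e_i\tau_i=O(\eta+|b_i|)$.*

*Proof.* **(A fact about polynomials)** Let $\omega$ be a standard Gaussian measure, or the uniform probability on a fixed cube. Let $h$ be a polynomial of degree at most four with coefficient norm $\|h\|$. If $\omega(A)\ge\frac12$, then
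$$
\min(1,\|h\|^2)\le C\int_A\min(1,h^2)\,d\omega,\qquad \|h\|\le C\sup_A|h|.\tag{6}
$$
Indeed, nonzero polynomials vanish only on null sets. By compactness of the unit sphere, $\omega(|h|\le\|h\|/C)\le\frac14$ for some $C$ and all $h\neq0$, and (6) follows.

**(A set on which everything is comparable)** By Markov's inequality we can choose the following points, all with $\delta=O(\eta)$:

- a point $y_0\in I_1$;
- points $y_1,\dots,y_d$ such that the matrix with columns $y_j-y_0$ has bounded inverse;
- one point $y'$ in each corner unit cube of $I_{r+3}$.

Set $\tau_i^2=v_i(y_0)$ and $t_i=(z_i-e_i(y_0))/\tau_i$. Then $\omega=q_{y_0}$ is standard Gaussian in $t$. Let $\varepsilon_y=\log(q_y/P_y)$.

The corner with the sign pattern of $F(z)$ satisfies $(y'-y_0)\cdot F\ge|F|$. So $\exp(|F|)P_{y_0}\le C\sum_{y'}P_{y'}$, and the right side has bounded mass. It follows that $\omega(|F|>K)\le C\exp(-K)+C\eta^2$. Also $\omega(|\varepsilon_{y_0}|>1)\le C\eta^2$. Fix $K$ so that
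$$
A=\{|F|\le K,\ |\varepsilon_{y_0}|\le1\}
$$
has $\omega(A)\ge\frac34$. On $A$ we have $q_{y_0}\le CP_y$ for every $y\in I_{r+3}$. Since $(\sqrt{q_y}-\sqrt{P_y})^2\ge P_y\min(1,\varepsilon_y^2)/C$,
$$
\int_A\min(1,\varepsilon_y^2)\,d\omega\le C\delta(y)^2.\tag{7}
$$

**(The decoder is nearly an additive quadratic)** Put $s=y-y_0$, $Y=F-y_0$ and $h_y=\log(q_y/q_{y_0})$. Then $h_y$ lies in the span of $1,t_i,t_i^2$, and
$$
h_y=s\cdot Y-|s|^2/2+\varepsilon_y-\varepsilon_{y_0}.
$$
Define $\hat Y=a_0+\sum_i(b_it_i+c_it_i^2)$, with coefficients in $\mathbb R^d$, by requiring $h_y=s\cdot\hat Y-|s|^2/2$ at $y=y_1,\dots,y_d$. By (7),
$$
\int_A\min(1,|Y-\hat Y|^2)\,d\omega=O(\eta^2).\tag{8}
$$
Applying (6), we get $\|\hat Y\|=O(1)$ and, for every $y$,
$$
\min\big(1,\ \|h_y-s\cdot\hat Y+|s|^2/2\|\big)=O(\eta+\delta(y)).\tag{9}
$$
Call $y$ *typical* if $\delta(y)\le C\eta$, with $C$ chosen so that typical points fill at least half of $I_r$.

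**(The quadratic part is small)** The function $\chi(s)=\log\int\exp(s\cdot\hat Y)\,d\omega$ is finite exactly on the open convex set where all $2c_i\cdot s<1$. There,
$$
\chi(s)=s\cdot a_0+\sum_i\Big[\frac{(b_i\cdot s)^2}{2(1-2c_i\cdot s)}-\frac12\log(1-2c_i\cdot s)\Big].
$$
We claim that $|c|=\max_i|c_i|$ tends to zero with $\eta$, uniformly over all instances of the lemma. Otherwise take instances with $\eta\to0$ whose polynomials $\hat Y$ converge to a limit with $c\ne0$. A set of $s$ of positive measure corresponds to typical points in infinitely many instances. For such $s$, (9), the identity $\int\exp(h_y)\,d\omega=1$ and Fatou's lemma show that the limiting $\chi(s)$ is finite. Continuity of the integral in the coefficients then gives $\chi(s)=|s|^2/2$. By analyticity this holds near $s=0$. But the quartic Taylor term of $\chi$ is
$$
2\sum_i(c_i\cdot s)^2\big[(b_i\cdot s)^2+(c_i\cdot s)^2\big],
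$$
so $c=0$, a contradiction.

Now that $c$ is small, (9) gives $\chi(s)=|s|^2/2+O(\eta)$ at typical points. Expand $\chi$ to first order in $c$ and apply (6) on the cube. This shows that each of
$$
a_0+\sum_ic_i,\qquad \sum_ib_ib_i^\top-I,\qquad s\mapsto\sum_i(c_i\cdot s)(b_i\cdot s)^2\tag{10}
$$
has norm $O(\eta+|c|^2)$. We next show that $c=O(\eta)$ in each case.

**(Case $d'=d$)** By (10), the $b_i$ are nearly an orthonormal basis. Write $c_i=\sum_jc_{ij}b_j$ and $\xi_i=b_i\cdot s$. The cubic in (10) is $\sum_{i,j}c_{ij}\xi_i^2\xi_j$, and these monomials are distinct. Hence $|c|=O(\eta+|c|^2)$, so $c=O(\eta)$. Now (10) gives (a).

**(Case $p_0=\gamma_{d'}$)** Here
$$
2\varepsilon_{y_0}=|Y|^2-|t|^2+\sum_i(e_i(y_0)+\tau_it_i)^2+\text{const}.
$$
As $Y$ is bounded on $A$, (6)–(8) show that the polynomial obtained by replacing $Y$ with $\hat Y$ has norm $O(\eta)$. Its coefficients of $t_it_j^2$ give $b_i\cdot c_j=O(\eta)$ for all $i,j$. Its coefficients of $t_it_j$ give $b_i\cdot b_j=O(\eta)$ for $i\ne j$.

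By (10), $\sum_ib_ib_i^\top\ge I/2$, so $c=O(\eta)$. Then (10) gives (a) and $a_0=O(\eta)$. The coefficients of $t_i^2$ and $t_i$ give $\tau_i^2+|b_i|^2=1+O(\eta)$ and $e_i(y_0)\tau_i=O(\eta)$.

**(Conclusion)** When $\delta(y)$ is small, (9) now says that under $q_y$ the variable $t_i$ has mean $b_i\cdot s+O(\eta+\delta(y))$ and variance $1+O(\eta+\delta(y))$. Setting $\bar e_i=e_i(y_0)-\tau_ib_i\cdot y_0$ gives (b) and (c). ∎

## Appendix C: Proof of Theorem 4.2

We regard the encoder as a function of $u$. All estimates are on an arbitrary fixed cube $\Omega\subset\mathbb R^d$, slightly enlarged when needed, and constants may depend on $\Omega$. Subsequences are chosen diagonally over an exhaustion by cubes.

**(Cells)** At each site $a\in\sigma\mathbb Z^d$ use the coordinate $y=G(a)^{1/2}(u-a)/\sigma$. Fix $r$ so that $I_r$ covers $|u-a|_\infty\le2\sigma$. Set
$$
F(z)=G(a)^{1/2}(\varphi(z)-a)/\sigma,\qquad \lambda=\sigma^{-d}/\rho(a).
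$$
Then $P_y$ is the function $\tilde P(g(u),\cdot)/\rho(u)$ with its coefficients frozen at $a$. To compare them, put $\psi=(u-\varphi(z))/\sigma$. By A1, both Gaussian exponents are at least $|\psi|^2/C$ in absolute value, and they differ by $O(\sigma(1+|\psi|)^3)$. The prefactors differ by a factor $1+O(\sigma)$. Therefore
$$
\Big(\sqrt{P_y}-\sqrt{\tilde P/\rho}\Big)^2\le C\sigma^2\,p_0(z)\,\sigma^{-d}\exp(-|\psi|^2/C).
$$
The right side integrates over $(u,z)$ to $O(\sigma^2)$. Let $\eta_a^2=\sigma^2+\int_{I_{r+3}}\delta^2$, with $\delta$ as in Lemma B.1. The neighbourhoods of the sites have bounded overlap and $p$ is bounded below on $\Omega$. So (5) gives
$$
\sigma^d\sum_{a\in\Omega}\eta_a^2\le C\sigma^2.\tag{11}
$$

Call a site *good* if $\eta_a$ is below a small constant. At a good site, Lemma B.1 supplies
$$
\bar e_i,\qquad \ell_i=\log(\tau_i/\sigma),\qquad \theta^i_\sigma=G(a)^{1/2}b_i,
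$$
where $\theta^i_\sigma$ is viewed as a covector. Set these quantities to zero at the other sites, and extend them as constants on the cells $a+[0,\sigma)^d$.

On each cell, let $\eta$ be the largest $\eta_a$ among sites within sup-distance $3\sigma$. Let $\mathcal G$ be the union of the cells for which all those sites are good. By (11),
$$
\|\eta\|_{L^2(\Omega)}=O(\sigma),\qquad |\Omega\setminus\mathcal G|=O(\sigma^2).\tag{12}
$$

For adjacent good sites, both approximations in Lemma B.1(b) have error $O(\eta)$ on half of a common cube of side $\sigma$. So the two values of $\ell_i$ differ by $O(\eta)$. By (6), the two affine approximations of $e_i$ differ by $O(\tau_i\eta)$ on that whole cube. Let $D_j$ be the forward difference quotient with step $\sigma$. On $\mathcal G$ we obtain
$$
|D_j\theta^i_\sigma|+|D_j\ell_i|\le C\eta/\sigma,\qquad D_j\bar e_i=\exp(\ell_i)\big(\theta^i_\sigma(\partial_j)+O(\eta)\big).\tag{13}
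$$

**(The frame converges)** The $\theta^i_\sigma$ are bounded. By (12) and (13), their difference quotients are bounded in $L^2$. The Kolmogorov–Riesz criterion gives a subsequence with $\theta^i_\sigma\to\theta^i$ in $L^2_{\rm loc}$ and $\theta^i\in H^1_{\rm loc}$.

By Lemma B.1(a), the $\theta^i$ are pairwise $G$-orthogonal and $\sum_i\theta^i\otimes\theta^i=G$. So at a.e. point exactly $d$ of them have unit length and the rest vanish. An $H^1_{\rm loc}$ function with finitely many values is constant. After relabelling, $\theta^1,\dots,\theta^d$ are therefore orthonormal a.e. Fix $i\le d$ and drop it from the notation.

**(Integrability)** Put $\alpha_j=\mathbf 1_{\mathcal G}\exp(-\ell)D_j\bar e$ and $\zeta^\sigma_j=\mathbf 1_{\mathcal G}D_j\ell$. Then $\alpha$ is bounded and tends to $\theta$ in $L^2$. Along a subsequence, $\zeta^\sigma$ converges weakly in $L^2$ to some $\zeta$.

On cells that lie in $\mathcal G$ together with their neighbours, expanding $D_kD_j\bar e=D_jD_k\bar e$ with (13) gives
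$$
D_k\alpha_j-D_j\alpha_k+\alpha_j\zeta^\sigma_k-\alpha_k\zeta^\sigma_j=O(\eta^2/\sigma).
$$
On the remaining cells, of total volume $O(\sigma^2)$, the left side is $O(1/\sigma)$. So it tends to zero in $L^1$. In the limit $d\theta=-\zeta\wedge\theta$, and hence $\theta\wedge d\theta=0$.

**(The scale converges)** Let $\bar\ell$ be a median of $\ell$ on the unit cube, and let $\ell^N$ be $\ell-\bar\ell$ truncated at $\pm N$. Then
$$
|D_j\ell^N|\le|\zeta^\sigma_j|+(2N/\sigma)\mathbf 1_{\mathcal G^c},
$$
and the last term tends to zero in $L^1$. Along a subsequence, each $\ell^N$ therefore converges in $L^1$ to an $H^1$ function whose gradient is bounded in $L^2(\Omega)$ independently of $N$.

These limits have median zero on the unit cube. By the Poincaré inequality they are also bounded in $L^2(\Omega)$ independently of $N$. They are consistent truncations of one function $\ell_\infty\in H^1_{\rm loc}$, and $\ell-\bar\ell\to\ell_\infty$ locally in measure.

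**(The encoder converges)** Consider the segments crossing $\Omega$ parallel to axis $j$. By (12), those that meet $\mathcal G^c$ form a fraction $O(\sigma)$. On the others, the oscillation of $\ell$ is at most $\int|\zeta^\sigma_j|$, which is bounded on average. So, for large $N$ and small $\sigma$, all but an arbitrarily small fraction of segments lie in $\mathcal G$ and have $|\ell-\bar\ell|\le N$ throughout.

For $u,u'$ on such a segment, summing (13) gives
$$
\exp(-\bar\ell)\big(\bar e(u')-\bar e(u)\big)=\int_u^{u'}\exp(\ell^N)\,\theta_\sigma(\partial_j)+O\Big(\exp(N)\big(\sigma+\textstyle\int\eta\big)\Big).
$$
The integrand converges in $L^1(\Omega)$, and $\ell_\infty$ is bounded on almost every segment. Letting $\sigma\to0$ and then $N\to\infty$, we find
$$
\exp(-\bar\ell)\big(\bar e(u')-\bar e(u)\big)\to\int_u^{u'}\exp(\ell_\infty)\,\theta(\partial_j)\tag{14}
$$
in measure, over pairs that differ only in coordinate $j$.

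Changing one coordinate at a time shows that the left side of (14) converges in measure over all pairs $(u,u')$. Pass to a subsequence converging a.e., and fix a typical base point $u_0$. Then $\exp(-\bar\ell)(\bar e-\bar e(u_0))$ converges a.e. to a function $w_i$. By (14), $w_i$ satisfies Definition 1 with $\kappa_i=\exp(\ell_\infty)$.

By Lemma B.1(b), $e-\bar e=O(\sigma\exp\ell)$ outside a set of vanishing measure. Since $\sigma\exp(\ell-\bar\ell)\to0$ in measure, we may replace the function $\bar e$ by $e$. This proves the first assertion.

**(The standard VAE)** We have $|b_i|\to1$ for $i\le d$ and $b_i\to0$ for $i>d$. Lemma B.1(b,c) gives the stated limits of $v_i$, and those of $e_i$ for $i>d$.

The $z$-marginal of $P$ is at most $(1+C\sigma^2)\gamma_{d'}$, by (1). By (2), $P$ and $Q$ are close in $L^1$. Hence
$$
\text{the $z$-marginal of $Q$ tends to }\gamma_{d'}\text{ in total variation.}\tag{15}
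$$
Since $v_i\to0$ for $i\le d$, the law of $e_{1:d}$ tends to $\gamma_d$. No $w_i$ is constant, because $\theta^i\neq0$. The convergence of types theorem then shows that the shifts converge and the scales converge to positive limits. Absorbing these limits into $w$ completes the proof. ∎

## Appendix D: Curvature Proofs

### D.1 Proof of Lemma 5.1

Let $E_i$ be the frame dual to $\theta^i$, and put $\omega_{ij}=\langle\nabla E_i,E_j\rangle\in L^2_{\rm loc}$. The condition $\theta^c\wedge d\theta^c=0$ gives $\langle[E_i,E_j],E_c\rangle=0$ for distinct $i,j,c$. By the Koszul formula,
$$
\omega_{ij}(E_c)=0\quad\text{for distinct }i,j,c.\tag{16}
$$
So $\omega_{ij}$ lies in the span of $\theta^i$ and $\theta^j$.

The structure equation
$$
d\omega_{ij}=\langle R(\cdot,\cdot)E_i,E_j\rangle+\sum_l\omega_{il}\wedge\omega_{lj}
$$
holds in distributions. To see this, apply the formula for $d\langle\nabla Y,Z\rangle$ to mollifications of $E_i$ and $E_j$, which converge in $H^1$ and boundedly a.e. In particular $d\omega_{ij}\in L^1_{\rm loc}$.

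Let $\Theta=\theta^i\wedge\theta^j$, which is bounded and in $H^1_{\rm loc}$. Mollifying $\Theta$ justifies
$$
d(\omega_{ij}\wedge\Theta)=d\omega_{ij}\wedge\Theta-\omega_{ij}\wedge d\Theta .
$$
By (16), $\omega_{ij}\wedge\Theta=0$. Pointwise, $d\Theta$ is a 1-form wedged with $\Theta$, so $\omega_{ij}\wedge d\Theta=0$ as well. Hence $d\omega_{ij}\wedge\Theta=0$. Again by (16), $\omega_{il}\wedge\omega_{lj}\wedge\Theta=0$. Wedging the structure equation with $\Theta$ now gives $R^\sharp=0$ a.e.

For distinct indices, $R(E_i,E_j,E_k,E_l)$ is thus an $H^1_{\rm loc}$ function that vanishes a.e. Differentiating it along $E_c$ gives
$$
(\nabla_{E_c}R)^\sharp+(X\cdot R)^\sharp=0,\qquad X_{ij}=\omega_{ij}(E_c).
$$
By (16), $X$ is supported on row and column $c$. So the frame is admissible a.e.

If $g$ is rigid, the $H^1_{\rm loc}$ matrix $\theta^i(\partial_j)/\sqrt{G_{jj}}$ is a signed permutation a.e., and is therefore constant. After relabelling and sign changes, $\theta^i=\sqrt{G_{ii}}\,du_i$. Then $w_i$ is constant along almost every line in each direction $j\ne i$, and strictly increasing along almost every line in direction $i$. ∎

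### D.2 Proof of Theorem 5.2

Let $\mathcal R_0$ be the space of algebraic curvature tensors with $R^\sharp=0$. Its free coordinates are the $R_{abab}$ and the $B^a_{bc}=B^a_{cb}=R_{abac}$, for distinct $a,b,c$. Call $R\in\mathcal R_0$ *nondegenerate* if $X\mapsto(X\cdot R)^\sharp$ is injective on skew matrices.

**(Nondegenerate tensors exist)** For $R\in\mathcal R_0$ and distinct indices, direct substitution gives
$$
(X\cdot R)_{ijkl}=S_{ik|jl}-S_{il|jk},\qquad S_{ab|ce}=X_{ab}(B^b_{ce}-B^a_{ce})+X_{ce}(B^e_{ab}-B^c_{ab}).\tag{17}
$$
So $(X\cdot R)^\sharp=0$ means that, on every set of four indices, the three pairings have the same value of $S$.

For $d=5$, take indices modulo 5. Let $B^a_{bc}=1$ when $\{b,c\}=\{a+1,a+2\}$, and $B^a_{bc}=0$ otherwise. Then
$$
S_{13|24}=0,\qquad S_{12|34}=X_{12},\qquad S_{14|23}=-X_{14}.
$$
Hence $X_{12}=X_{14}=0$, and cyclic symmetry gives $X=0$.

For $d>5$, note that (17) involves only the indices $i,j,k,l$. So $R$ is nondegenerate whenever its restrictions to all sets of five indices are, and each of these conditions excludes a proper algebraic subset. Thus for every $d\ge5$ the degenerate tensors form a proper algebraic subset $\mathcal N\subset\mathcal R_0$.

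**(Finitely many frames)** The map $(O,R)\mapsto O\cdot R$ on $O(d)\times\mathcal R_0$ is an immersion wherever $R$ is nondegenerate. Let
$$
\mathcal B=\{R\in\mathcal R_0:\ O\cdot R\in\mathcal N\text{ for some }O\in O(d)\}.
$$
This set is semialgebraic, by the Tarski–Seidenberg theorem. If it had interior in $\mathcal R_0$, then $O(d)\cdot\mathcal B$ would have dimension $\dim O(d)+\dim\mathcal R_0$. But $O(d)\cdot\mathcal B\subset O(d)\cdot\mathcal N$, which has smaller dimension. So $\mathcal B$ is null.

For $R\in\mathcal R_0\setminus\mathcal B$, the tensor is nondegenerate in every frame with $R^\sharp=0$. Such frames are therefore isolated in the compact group $O(d)$, so there are finitely many.

**(Second derivatives)** The curvature of a diagonal metric lies in $\mathcal R_0$ in the normalised coordinate frame, by D.1. Up to an overall sign, its coordinate expression is
$$
R_{ijkl}=\tfrac12\big(\partial_j\partial_kG_{il}+\partial_i\partial_lG_{jk}-\partial_i\partial_kG_{jl}-\partial_j\partial_lG_{ik}\big)+\text{lower-order terms}.\tag{18}
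$$
Fix the values and first derivatives of the $G_{aa}$ at a point. Then $\partial_b\partial_cG_{aa}$ controls $B^a_{bc}$ and $\partial_b^2G_{aa}$ controls $R_{abab}$. So the second derivatives map affinely onto $\mathcal R_0$, and $R\notin\mathcal B$ for almost every 2-jet.

**(Third derivatives)** Fix such a 2-jet at $u_0$, and one of its finitely many frames $E$ with $R^\sharp=0$. The third derivatives for which $E$ is admissible form an affine subspace, possibly empty. Suppose this subspace is the whole space. We show that $E$ is a coordinate frame.

Add $(\xi\cdot(u-u_0))^3h/3$ to $G$, where $\xi$ is a covector and $h$ is diagonal in the coordinates $u$. By (18), in the frame $E$ this changes $\nabla_{E_c}R$ by $\pm\xi_cT$, where
$$
T_{ijkl}=\xi_j\xi_kh_{il}+\xi_i\xi_lh_{jk}-\xi_i\xi_kh_{jl}-\xi_j\xi_lh_{ik}.
$$
Take $\xi$ with every $\xi_c\ne0$. Admissibility before and after the change gives, for each $c$, a skew $X_c$ supported on row and column $c$ with $T^\sharp=(X_c\cdot R)^\sharp$. By nondegeneracy the $X_c$ all coincide. Their supports have empty intersection, so $T^\sharp=0$.

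This is a polynomial identity in $\xi$, and it forces $h_{jl}=0$ for $j\ne l$. Thus $E$ diagonalises every tensor that is diagonal in the coordinates $u$. Choosing $h$ with distinct eigenvalues relative to $G$ shows that $E$ is a signed permutation of the coordinate frame.

By Fubini's theorem, the non-rigid 3-jets form a null set. This set is semialgebraic, so it lies in the zero set of a nonzero polynomial $\Phi_d$. This proves part 1.

**(Density)** Let $\mathcal T$ be the space of diagonal matrices whose entries are trigonometric polynomials of degree at most two in each variable. At every point, $\mathcal T$ realises all diagonal 3-jets. By part 1 and Fubini's theorem, $G+G'$ is rigid for almost every positive definite $G'\in\mathcal T$. So for some such $G'$, the metric $G+\varepsilon^2G'$ is rigid for almost every $\varepsilon>0$.

Every smooth metric on a compact manifold is induced by a smooth embedding in some Euclidean space (Nash, 1956). Applied to the torus, this gives a periodic $\Psi$ with $(D\Psi)^\top D\Psi=G'$. The generator $(g,\varepsilon\Psi)$ has metric $G+\varepsilon^2G'$ and satisfies A1 and C1. ∎

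## Appendix E: Identifiability Proofs

### E.1 Proof of Theorem 6.1

**(The optimal training loss)** Couple $u\sim p$ and $x\sim\nu_\sigma$ so that $\mathbb E|x-g(u)|^2=O(\sigma^6)$. Use the prior and decoder of (3), and encode $x$ by $q_{g(u)}$. The root mean square reconstruction error was $O(\sigma)$ and changes by $O(\sigma^3)$. So the loss changes by $O(\sigma^2)$.

This encoder depends on $u$ as well as $x$. To remove that dependence, choose for each $x$, from a countable dense family, a diagonal Gaussian within $\sigma^2$ of the smallest loss at $x$. This defines a Borel encoder that is worse by at most $\sigma^2$. Hence the given near-optimal VAEs satisfy
$$
\mathcal L_\sigma(\nu_\sigma)\le\mathcal L^*_\sigma+C\sigma^2 .
$$

**(Transfer to the population)** For a non-atomic source and a continuous cost, the infimum over transport maps equals the minimum over couplings (Pratelli, 2007). So there is a Borel $T$ with $T_\#p=\nu_\sigma$ and $\mathbb E|T(u)-g(u)|^2=O(\sigma^6)$.

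Define a population VAE with the same prior and decoder, which encodes $g(u)$ by $q_{T(u)}$. Its KL term equals that of the trained VAE. If its distortion is $\mathcal D$, the triangle inequality shows that the training distortion is at least $\mathcal D-C\sigma^3\sqrt{\mathcal D}$. With (4),
$$
\Delta\le C\sigma^2+C\sigma\sqrt{\mathcal D}\le C\sigma^2+C\sigma^2\sqrt{1+\Delta}.
$$
Therefore $\Delta=O(\sigma^2)$.

**(Identification)** Apply Thm. 4.2 and Lemma 5.1. Every subsequence has a further subsequence along which, after relabelling and sign changes, an increasing affine image of $e_i(T(u))$ converges in probability to $h_i(u_i)$, with $h_i$ strictly increasing. By A1, $|\hat u(T(u))-u|\le C|T(u)-g(u)|$, which tends to zero in probability. This gives the statement for (L), since two independent draws have $u_i\ne u_i'$ almost surely.

In setting (S) no affine correction is needed, and both $u_i$ and $h_i(u_i)$ are standard Gaussian. So $h_i$ is the identity. The other encoder limits come from Thm. 4.2. Under $Q$ we now have $z_{1:d}-u\to0$, and $f(z)-g(u)\to0$ by (4). Hence $f(z)-g(z_{1:d})\to0$ under $Q$, and by (15) also under the prior.

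Finally, measure each error $Z$ by $\mathbb E\min(1,|Z|)$ in setting (S), and use the failure probabilities in setting (L). For each $\sigma$, choose the signed permutation with the smallest total error. Every subsequence has a further subsequence along which this error tends to zero, so the whole sequence converges. ∎

### E.2 Proof of Corollary 6.2

For a distribution on $\mathbb R^d$ with $d\ge5$ and all moments finite, the empirical measure satisfies $\mathbb EW_2^2\le Cn^{-2/d}$ (Fournier & Guillin, 2015, Thm. 1). Since $g$ is Lipschitz, the empirical data law $\mu_n$ obeys the same bound. Thus $W_2(\mu_n,\mu)\le K\sigma_n^3$ with probability at least $1-C/K^2$.

Thm. 6.1 holds for every sequence of training distributions and near-optimisers. For fixed $K$, its errors therefore tend to zero uniformly on this event. Let $K\to\infty$. ∎

### E.3 Proof of Proposition 6.3

Let $r=K\sigma\sqrt{\log(1/\sigma)}$ and $u_1^*=\operatorname{sgn}(u_1)\max(|u_1|,r)$. Keep the variances in (3), and set
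$$
e_{1:d}(g(u))=(u_1^*,\operatorname{sgn}(u_1)u_2,u_3,\dots,u_d),\qquad f(z)=g(z_1,\operatorname{sgn}(z_1)z_2,z_3,\dots,z_d).
$$
The KL term increases by at most $r^2/2$.

The event $\operatorname{sgn}z_1\ne\operatorname{sgn}u_1$ has probability at most $\sigma^{K^2/C}$. For large $K$, A1 and the Cauchy–Schwarz inequality bound its contribution to the loss by $O(\sigma^2)$.

Off this event the two sign changes cancel. The reconstruction term is then at most that of (3) when $|u_1|\ge r$. It is $O(r^2/\sigma^2)$ when $|u_1|<r$, which has probability $O(r)$. Hence
$$
\Delta=O(r^3/\sigma^2)=O(\sigma\log^{3/2}(1/\sigma)).
$$
By symmetry of the Gaussian, $\operatorname{sgn}(u_1)u_2$ is independent of each $u_j$. ∎
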